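# ON ALTERNATIVE THEOREMS AND SHARP CONSTRAINT QUALIFICATIONS FOR EFFICIENCY WITH GÂTEAUX DIFFERENTIABLE OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study Kuhn-Tucker conditions with positive multipliers for all objectives, for programs in a normed space with finitely many objectives, inequalities and equalities, and a set constraint. If the objectives are only Gâteaux differentiable, an Abadie qualification stated with contingent cones does not give such conditions, even for continuous data. We introduce a tangent cone lying between the radial and contingent cones. For lower semicontinuous Gâteaux differentiable objectives, we prove the conditions under a Guignard qualification built on this cone and a closedness assumption. A dual form of these hypotheses is necessary and sufficient for every choice of one such objective to receive a positive multiplier, the other data being fixed. We also prove Tucker's theorem with a closed convex cone constraint, assuming only that the sum of the dual cone and one particular line is weakly* closed.

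## 1. INTRODUCTION

Multiplier rules for multiobjective programs are usually proved in two steps. A constraint qualification turns efficiency into the inconsistency of a linearized system, and a theorem of the alternative turns this inconsistency into multipliers. When every objective is to have a positive multiplier, the second step needs a theorem of Tucker's type. The first step then needs a qualification involving the objectives, and the tangent cone allowed in it depends on their differentiability.

Maeda [12] obtains positive multipliers for Fréchet differentiable problems in finite dimensions under a qualification of Guignard type. Preda-Chitescu [14] and Giorgi-Jiménez-Novo [6] treat directionally differentiable problems, and Burachik-Rizvi [3] examine other regularity conditions in the smooth case. Luu-Nguyen [11] pass to normed spaces and add a set constraint. For $p$ objectives, they extend Tucker's theorem assuming that $p$ sums of dual cones are weakly* closed. They also give two Abadie qualifications, one with contingent cones for Hadamard derivatives and one with radial cones for Dini derivatives. Blot [1] proves scalar multiplier rules under weak differentiability assumptions. Weakest qualifications are determined by Gould-Tolle [8] for one objective, and by Haeser-Ramos [9] and Stein-Volk [15] for several. These last three papers assume at least Fréchet differentiability.

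Our aim is to sharpen both steps of [11]. Theorem 5.1 of that paper is stated for Gâteaux differentiable data and contingent cones, but its proof uses Hadamard derivatives, and we show that it fails without them. We then determine exactly which cone can be used for lower semicontinuous, or continuous, Gâteaux differentiable objectives. This cone can be the whole space when the radial cone is $\{0\}$. The resulting multiplier rule contains both the Hadamard and the radial form of the rule in [11]. The cone and its optimality are the main contribution and, to our knowledge, are new.

Section 2 collects notation. In Section 3 we prove Tucker's theorem under a single closedness condition involving one functional. Section 4 introduces the tangent cone, computes it in Banach spaces by iterating the contingent cone, and derives necessary conditions for efficiency. Section 5 contains the Kuhn-Tucker conditions and the weakest qualification in the sense of Gould-Tolle, with one objective varied at a time.

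## 2. PRELIMINARIES

Let $X\neq\{0\}$ be a real normed space with unit sphere $\Sigma$ and dual $X^*$. Given $C\subset X$ and real functions $f_k,g_j,h_\ell$ on $X$, consider the problem

$$\text{(VP)}\qquad \min\ (f_1(x),\dots,f_p(x))\quad\text{subject to } x\in M,$$

where

$$M=\{x\in C:\ g_j(x)\le 0\ (j=1,\dots,q),\ \ h_\ell(x)=0\ (\ell=1,\dots,r)\}.$$

A point $\bar x\in M$ is a *local efficient solution* if some neighbourhood of $\bar x$ contains no $x\in M$ with $f_k(x)\le f_k(\bar x)$ for all $k$ and strict inequality for some $k$. Put

$$I(\bar x)=\{j: g_j(\bar x)=0\},\qquad Q^i=\{x\in M:\ f_k(x)\le f_k(\bar x)\text{ for all }k\ne i\}.$$

The set $Q^i$ does not depend on $f_i$. A local efficient solution $\bar x$ is a local minimizer of $f_i$ on $Q^i$ for each $i$.

For $\bar x\in S\subset X$, the contingent cone and the sequential radial cone are

$$T(S;\bar x)=\{v:\ \exists\, t_n\downarrow0,\ v_n\to v,\ \ \bar x+t_nv_n\in S\},$$
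$$Z(S;\bar x)=\{v:\ \exists\, t_n\downarrow0,\ \ \bar x+t_nv\in S\}.$$

The first is closed, and it is unchanged if $S$ is replaced by its closure $\operatorname{cl}S$. The Dini and Hadamard derivatives of $\varphi:X\to\mathbb R$ are

$$D\varphi(\bar x;v)=\lim_{t\downarrow0}\frac{\varphi(\bar x+tv)-\varphi(\bar x)}t,\qquad d\varphi(\bar x;v)=\lim_{t\downarrow0,\,u\to v}\frac{\varphi(\bar x+tu)-\varphi(\bar x)}t,$$

when these limits exist and are finite. If $D\varphi(\bar x;\cdot)\in X^*$, then $\varphi$ is Gâteaux differentiable at $\bar x$, and this functional is written $\nabla_G\varphi(\bar x)$.

All cones contain the origin. We write $D^*=\{\xi\in X^*:\langle\xi,v\rangle\ge0\ \forall v\in D\}$ for the dual cone, $\overline{\operatorname{co}}$ for the closed convex hull, and $\operatorname{cl}^*$ for the weak* closure. The following standard facts will be needed.

**Proposition 2.1** (see [7]). *For a cone $D\subset X$, a vector $v$ lies in $\overline{\operatorname{co}}\,D$ if and only if $\langle\xi,v\rangle\ge0$ for all $\xi\in D^*$. For closed convex cones $K_1,\dots,K_n$,*
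$$(K_1\cap\dots\cap K_n)^*=\operatorname{cl}^*(K_1^*+\dots+K_n^*).$$

**Proposition 2.2** (see [5]). (a) (Stone) *Every metric space has a base which is a countable union of locally finite families.*

(b) (Baire) *If countably many closed sets cover a nonempty open subset of a complete metric space, then one of them has an interior point.*

## 3. THEOREMS OF THE ALTERNATIVE

Let $K\subset X$ be a closed convex cone. By a *system on $K$* we mean a family $a_k,b_j,c_\ell\in X^*$ $(k=1,\dots,p;\ j=1,\dots,s;\ \ell=1,\dots,r)$. Set

$$L_i=\{v\in K:\ \langle a_k,v\rangle\le0\ (k\ne i),\ \ \langle b_j,v\rangle\le0\ (\forall j),\ \ \langle c_\ell,v\rangle=0\ (\forall \ell)\},$$
$$H_i=K^*-\sum_{k\ne i}\mathbb R_+a_k-\sum_j\mathbb R_+b_j+\sum_\ell\mathbb Rc_\ell .$$

Define $L$ and $H$ by the same formulas with $k$ running over all indices. By Proposition 2.1,

$$L_i^*=\operatorname{cl}^*H_i,\qquad L^*=\operatorname{cl}^*H. \tag{1}$$

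A *multiplier* is a vector $(\lambda,\mu,\nu)\in\mathbb R^p_+\times\mathbb R^s_+\times\mathbb R^r$ whose *Lagrangian*

$$\sum_k\lambda_ka_k+\sum_j\mu_jb_j+\sum_\ell\nu_\ell c_\ell$$

belongs to $K^*$. The multipliers form a finite-dimensional convex cone $\Lambda$, so its relative interior is nonempty. The Lagrangian of a relative interior point of $\Lambda$ will be called *principal*.

We say that *Tucker's theorem holds* for the system if the following statements are equivalent.

(i) There are no $v\in L$ and $i\in\{1,\dots,p\}$ with $\langle a_i,v\rangle<0$.

(ii) There is a multiplier with $\lambda_k>0$ for all $k$.

Evaluating the Lagrangian on $L$ shows that (ii) always implies (i). Theorem 3.1 of [11] gives the converse when $H_1,\dots,H_p$ are all weakly* closed.

**Theorem 3.1.** *For $\kappa\in K^*$, the following assertions are equivalent.*

(a) *The set $K^*+\mathbb R\kappa$ is weakly\* closed.*

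(b) *Tucker's theorem holds for every system on $K$ having $\kappa$ as a principal Lagrangian.*

**Remark 3.1.** The proof is one step of the facial reduction of Borwein-Wolkowicz [2]. The use of feasible directions at a relative interior point follows Pataki [13], who studies closedness of linear images of cones in finite dimensions.

*Proof of Theorem 3.1.* Put $K_0=K\cap\ker\kappa$. By Proposition 2.1, $K_0^*=\operatorname{cl}^*(K^*+\mathbb R\kappa)$.

(a) $\Rightarrow$ (b): Assume (i). Let $J:X\to\mathbb R^{p+s+r}$ have components $a_k,b_j,c_\ell$. Write $\kappa=J^*\bar y$, where $\bar y=(\bar\lambda,\bar\mu,\bar\nu)$ is a relative interior point of $\Lambda$. Consider the convex cones

$$R_0=\{z\in\mathbb R_+^{p+s}\times\{0\}^r:\ \langle\bar y,z\rangle=0\},\qquad W=J(K_0)+R_0.$$

Then $\Lambda\subset W^*$, and $\bar y$ vanishes on $W$.

Let $y\in W^*$. By (a), $J^*y\in K_0^*=K^*+\mathbb R\kappa$. Moreover, $y_m\ge0$ for every $m\le p+s$ with $\bar y_m=0$. Hence $y+t\bar y\in\Lambda$ for some large $t$. As $\bar y$ is a relative interior point,

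$$\bar y-\varepsilon(y+t\bar y)\in\Lambda\subset W^*$$

for small $\varepsilon>0$. Since $\bar y$ vanishes on $W$, this gives $-y\in W^*$.

Thus $W^*$ is a linear subspace, and so is $\operatorname{cl}W$. A finite-dimensional convex set contains the relative interior of its closure, so $W$ itself is a subspace.

Suppose that $\bar\lambda_i=0$. The $i$th unit vector $e_i$ then lies in $R_0\subset W$. Consequently $-e_i=Jv+z$ with $v\in K_0$ and $z\in R_0$. This $v$ belongs to $L$ and satisfies $\langle a_i,v\rangle\le-1$, contrary to (i). Hence $\bar y$ satisfies (ii).

(b) $\Rightarrow$ (a): Suppose that (a) fails. Take $p=2$, $s=r=0$, $a_1=\kappa$ and $a_2\in K_0^*\setminus(K^*+\mathbb R\kappa)$. Every $v\in L$ lies in $K_0$, so $\langle a_1,v\rangle=\langle a_2,v\rangle=0$, and (i) holds. By the choice of $a_2$, we have $\Lambda=\mathbb R_+\times\{0\}$. Thus $\kappa$ is a principal Lagrangian and (ii) fails. $\square$

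**Corollary 3.1.** *Tucker's theorem holds for a system on $K$ if and only if*

$$a_1+\dots+a_p\notin(\operatorname{cl}^*H)\setminus H. \tag{2}$$

*Each of the following conditions implies* (2):

(α) *$K^*+\mathbb R\kappa$ is weakly\* closed for one principal Lagrangian $\kappa$;*

(β) *$H_1,\dots,H_p$ are weakly\* closed.*

*Proof.* Put $a=a_1+\dots+a_p$. Statement (i) means that $a\in L^*=\operatorname{cl}^*H$. The inclusion $a\in H$ means that some multiplier has all $\lambda_k\ge1$, which is (ii) after scaling. This proves the first assertion.

Case (α) is Theorem 3.1. In case (β), statement (i) and (1) give $a_i\in L_i^*=H_i$. So for each $i$ there is a multiplier with $\lambda_i=1$, and, as in [11], their sum satisfies (ii). $\square$

**Remark 3.2.** Pointwise closedness criteria such as (2) are familiar for Farkas lemmas; see [4]. Condition (α) can hold when (β) fails. For instance, take

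$$K=K^*=\{v\in\mathbb R^3:v_3\ge(v_1^2+v_2^2)^{1/2}\},\quad a_1=(1,0,1),\quad a_2=(0,0,1).$$

The principal Lagrangian $a_1+a_2$ is interior to $K^*$, so (α) holds. However, $(0,1,0)\in(\operatorname{cl}H_2)\setminus H_2$.

## 4. CONSTRAINT QUALIFICATIONS AND NECESSARY CONDITIONS FOR EFFICIENCY

Whenever the functions in (VP) are Gâteaux differentiable at $\bar x$, we use the notation of Section 3 with

$$a_k=\nabla_Gf_k(\bar x),\qquad b_j=\nabla_Gg_j(\bar x)\ \ (j\in I(\bar x)),\qquad c_\ell=\nabla_Gh_\ell(\bar x).$$

The two qualifications of [11] are

$$C_d(Q;\bar x)\subset\bigcap_{i=1}^pT(Q^i;\bar x), \tag{3}$$
$$C_D(Q;\bar x)\subset\bigcap_{i=1}^pZ(Q^i;\bar x). \tag{4}$$

Here $C_d(Q;\bar x)$ consists of the $v\in T(C;\bar x)$ at which all $dh_\ell(\bar x;v)$ vanish and the lower Hadamard derivatives of the $f_k$ and the active $g_j$ are nonpositive. The cone $C_D(Q;\bar x)$ is defined likewise with $Z(C;\bar x)$ and Dini derivatives.

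Theorem 5.1 of [11] asserts (ii) at a local efficient solution under (3) and (β), for $K\subset T(C;\bar x)$, Gâteaux differentiable data and continuous inactive constraints. The next example shows that more must be assumed.

**Example 4.1.** On $X=\mathbb R^2$ take the classical function

$$\psi(x)=\frac{x_1^3x_2}{x_1^4+x_2^2}\quad(x\neq0),\qquad\psi(0)=0.$$

It is continuous, since $|\psi(x)|\le|x_1|/2$. Also $\psi(tv)=O(t^2)$ for each $v$, so $\nabla_G\psi(0)=0$. Let $C=K=X$, $\bar x=0$, $q=0$ and

$$f_1(x)=f_2(x)=x_1-2\psi(x),\qquad h_1(x)=x_2-x_1^2.$$

Both objectives vanish on $M$. Hence $\bar x$ is efficient and $Q^1=Q^2=M$. Condition (3) holds because $C_d(Q;\bar x)\subset\{v:v_2=0\}=T(M;\bar x)$. Condition (β) holds because the $H_i$ are finitely generated. Yet $a_1=a_2=(1,0)$ and $c_1=(0,1)$, so the only multiplier is zero.

We now construct the cone which is to replace $T$.

**Definition 4.1.** Let $\bar x\in S\subset X$. A closed set $F\subset\Sigma$ is *free for $S$* if, for some radius $\delta>0$,

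$$\bar x+tu\notin S\qquad(u\in F,\ 0<t\le\delta).$$

A subset of $\Sigma$ is *negligible for $S$* if countably many free sets cover it. Let $\Omega(S)$ be the union of all negligible sets that are open in $\Sigma$. The *perfect tangent cone* to $S$ at $\bar x$ is the closed cone

$$\Pi(S;\bar x)=\{0\}\cup\{tu:\ t>0,\ u\in\Sigma\setminus\Omega(S)\}.$$

Removing the largest small open set is the device of the Cantor-Bendixson theorem (see [10]). In the proofs concerning a single set $S$, we translate so that $\bar x=0$ and omit $\bar x$ from the notation for cones.

**Proposition 4.1.** *The set $\Omega(S)$ is negligible for $S$, and*

$$\operatorname{cl}Z(S;\bar x)\subset\Pi(S;\bar x)\subset\Pi(\operatorname{cl}S;\bar x)\subset T(S;\bar x). \tag{5}$$

*Proof.* Let $\bigcup_m\mathcal B_m$ be a base of $\Sigma$ with each $\mathcal B_m$ locally finite. The set $\Omega(S)$ is the union of the negligible members of this base. Cover each such member $B$ by free sets $F_{B,n}\subset\operatorname{cl}B$ $(n\in\mathbb N)$, with radii $\delta_{B,n}$. For fixed $m,n,k$, the set

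$$\bigcup\{F_{B,n}:\ B\in\mathcal B_m\text{ negligible},\ \delta_{B,n}\ge1/k\}$$

is closed by local finiteness, and it is free with radius $1/k$. These countably many sets cover $\Omega(S)$.

No free set meets $Z(S)$, which gives the first inclusion in (5). A set free for $\operatorname{cl}S$ is free for $S$, which gives the second. A unit vector outside $T(S)=T(\operatorname{cl}S)$ has a closed neighbourhood in $\Sigma$ that is free for $\operatorname{cl}S$. This gives the third. $\square$

In a complete space, $\Pi$ can be computed from contingent cones alone. Define closed cones by

$$T_0=X,\qquad T_{\alpha+1}=T\big(S\cap(\bar x+T_\alpha);\bar x\big),\qquad T_\gamma=\bigcap_{\alpha<\gamma}T_\alpha\quad(\gamma\text{ a limit ordinal}).$$

They decrease, so they are eventually constant. Note that $T_1=T(S;\bar x)$.

**Theorem 4.1.** *Let $X$ be a Banach space. Then $\Pi(S;\bar x)$ is the largest closed cone $D$ satisfying*

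$$D\subset T\big(S\cap(\bar x+D);\bar x\big). \tag{6}$$

*It equals the eventual value of the cones $T_\alpha$.*

*Proof.* We first check (6) for $\Pi=\Pi(S)$. Suppose that $u\in\Pi\cap\Sigma$ lies outside $T(S\cap\Pi)$. Some closed neighbourhood $N$ of $u$ in $\Sigma$ is then free for $S\cap\Pi$. Since $\Pi$ is a closed cone, $N\cap\Pi$ is free for $S$. The rest of $N$ lies in $\Omega(S)$, which is negligible by Proposition 4.1. Hence $N$ is negligible for $S$, and $u\in\Omega(S)$, a contradiction.

Next, let a closed cone $D$ satisfy (6), and suppose that $D$ meets $\Omega(S)$. Apply Baire's theorem in the complete space $D\cap\Sigma$. Some free set $F$ contains a nonempty set $V$ that is open in $D\cap\Sigma$. Pick $u\in V$. By (6) there are nonzero $x_n\in S\cap D$ with $x_n\to0$ and $x_n/\|x_n\|\to u$. For large $n$ we have $x_n/\|x_n\|\in V\subset F$, which is impossible because $F$ is free. Thus $D\subset\Pi$.

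Finally, by transfinite induction, a closed cone satisfying (6) lies in every $T_\alpha$. The eventual value of the $T_\alpha$ satisfies (6), so it is the largest such cone. $\square$

**Corollary 4.1.** *Let $X$ be a Banach space and let $S\subset\bar x+E$, where $E$ is a closed cone. Then the interior of $T(S;\bar x)$ relative to $E$ is contained in $\Pi(S;\bar x)$.*

*Proof.* Call this interior $O$. It is invariant under multiplication by positive scalars, so $D=\{0\}\cup\operatorname{cl}O$ is a closed cone. For $v\in O$, take $t_n\downarrow0$ and $v_n\to v$ with $t_nv_n\in S$. Since $v_n\in E$, eventually $v_n\in O$. Therefore $O\subset T(S\cap D)$. Taking closures gives (6), and Theorem 4.1 applies. $\square$

**Example 4.2.** Let $U=\{u_1,u_2,\dots\}$ consist of distinct unit vectors, and let $S=\{0\}\cup\{u_n/n:n\ge1\}$. This set is compact, and $Z(S;0)=\{0\}$. For a closed cone $D$, the unit vectors of $T(S\cap D;0)$ are the accumulation points of $U\cap D$.

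(a) If $X$ is a Banach space and $U$ is dense in $\Sigma$, then $T(S;0)=X$. Corollary 4.1 gives $\Pi(S;0)=X$.

(b) Let $X=\mathbb R^2$ and let $\alpha\ge1$ be a countable ordinal. Choose $U$ compact and such that its $\alpha$th derived set is one point. For $\beta\ge1$, the cone $T_\beta$ is the cone over the $\beta$th derived set of $U$. So $T_\alpha$ is a ray, while $\Pi(S;0)=\{0\}$. Thus no fixed countable number of iterations suffices, even in the plane.

(c) Let $X$ have countably infinite dimension, and let $U$ be dense in $\Sigma$ and linearly independent. Then $D=X$ satisfies (6). However, the unit sphere of each finite-dimensional subspace is free, so $\Pi(S;0)=\{0\}$. Thus Theorem 4.1 needs completeness.

**Remark 4.1.** For a semialgebraic subset $S$ of a Euclidean space, $\Pi(S;\bar x)=\operatorname{cl}Z(S;\bar x)$. Indeed, the sets $\{u\in\Sigma:\bar x+tu\notin S\text{ for }0<t\le1/n\}$ cover $\Sigma\setminus Z(S;\bar x)$. They are semialgebraic, hence countable unions of closed sets. For such $S$, the results below show that the closed radial cone cannot be enlarged.

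We turn to functions. Suppose that $D\varphi(\bar x;\cdot)$ exists and is continuous on $X$, as is the case under Gâteaux differentiability. We distinguish four types and attach a cone to each.

| Type $m$ | Further assumption on $\varphi$ | Cone $\Theta_m(S;\bar x)$ |
|---|---|---|
| 0 | none | $Z(S;\bar x)$ |
| 1 | lower semicontinuous near $\bar x$ | $\Pi(S;\bar x)$ |
| 2 | continuous near $\bar x$ | $\Pi(\operatorname{cl}S;\bar x)$ |
| 3 | $d\varphi(\bar x;v)$ exists for all $v$ | $T(S;\bar x)$ |

**Proposition 4.2.** *Let $\varphi$ be of type 1, and put $S'=\{\bar x\}\cup\{x\in S:\varphi(x)<\varphi(\bar x)\}$. If $v\in\Pi(S;\bar x)$ and $D\varphi(\bar x;v)<0$, then $v\in\Pi(S';\bar x)$.*

*Proof.* We may assume $\|v\|=1$. The set $O=\{u\in\Sigma:D\varphi(0;u)<0\}$ is open in $\Sigma$. For all large $n$, lower semicontinuity shows that

$$E_n=\{u\in\Sigma:\ \varphi(tu)\le\varphi(0)-t/n\ \text{ for }0<t\le1/n\}$$

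is closed, and these sets cover $O$.

Suppose that $v\in\Omega(S')$. Cover $\Omega(S')$ by countably many sets $F_k$ that are free for $S'$. If $u\in E_n$, $0<t\le1/n$ and $tu\in S$, then $tu\in S'$. Hence each $E_n\cap F_k$ is free for $S$. These sets cover the open neighbourhood $O\cap\Omega(S')$ of $v$. So $v\in\Omega(S)$, a contradiction. $\square$

The next alternative shows that each cone in the table is exact for its type. Types 0 and 3 are elementary, the latter being a variant of the construction in [8]. The new cases are types 1 and 2.

**Theorem 4.2.** *Let $X$ be a normed space, $\bar x\in S\subset X$ and $m\in\{0,1,2,3\}$. Let $\rho:X\to\mathbb R$ be continuous and positively homogeneous. Then one and only one of the following statements is true.*

(a) *There is $v\in\Theta_m(S;\bar x)$ with $\rho(v)<0$.*

(b) *There is a function $\varphi$ of type $m$ with $D\varphi(\bar x;\cdot)=\rho$ which has a local minimum on $S$ at $\bar x$.*

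*In case* (b), *$\varphi$ can be chosen so that $\varphi(x)\ge\varphi(\bar x)+\|x-\bar x\|^2$ for all $x\in S$.*

*Proof.* Assume (b). We show that $\rho\ge0$ on $\Theta_m(S)$. For $m=0$ and $m=3$, pass to the limit in the nonnegative difference quotients along the sequences defining $Z(S)$ and $T(S)$. For $m=1$, the origin is isolated in the set $S'$ of Proposition 4.2. Thus $\Pi(S')=\{0\}$, and that proposition excludes (a). For $m=2$, continuity makes the origin a local minimizer on $\operatorname{cl}S$, and the case $m=1$ applies to $\operatorname{cl}S$.

Conversely, assume that $\rho\ge0$ on $\Theta_m(S)$. We shall choose $\chi:X\to[0,1]$ such that

$$\chi=1\text{ on }S\setminus\{0\},\qquad \chi(tv)=0\text{ for all small }t>0\text{ whenever }\rho(v)<0. \tag{7}$$

With $\rho^-=\max\{-\rho,0\}$, we then put

$$\varphi(x)=\rho(x)+\chi(x)\rho^-(x)+\|x\|^2.$$

By (7), $\varphi(0)=0$ and $\varphi(x)\ge\|x\|^2$ on $S$. For each $v$, the middle term vanishes at $tv$ for small $t>0$. Hence $D\varphi(0;\cdot)=\rho$. It remains to obtain (7) together with the required type.

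*Cases $m=0,3$.* Let $\chi$ be $1$ on $S$ and $0$ elsewhere. If $\rho(v)<0$, then $v\notin Z(S)$, so (7) holds. For $m=3$, let $t_n\downarrow0$ and $v_n\to v$. If $\rho(v)\ge0$, then $\rho^-(v_n)\to0$. If $\rho(v)<0$, then $v\notin T(S)$, and eventually $\chi(t_nv_n)=0$. In both cases $\varphi(t_nv_n)/t_n\to\rho(v)$.

*Case $m=1$.* By Proposition 4.1, $\Omega(S)$ is covered by free sets $F_n$, and we may take their radii $\delta_n\le1/n$. Put

$$\Gamma=\bigcup_n\Gamma_n,\qquad \Gamma_n=\{0\}\cup\{tu:\ u\in F_n,\ 0<t\le\delta_n\}.$$

The sets $\Gamma_n$ are closed and shrink to the origin, so $\Gamma$ is closed. Also $\Gamma\cap S=\{0\}$. If $\rho(v)<0$, then $v/\|v\|\in\Omega(S)$, so $tv\in\Gamma$ for small $t>0$. Let $\chi$ be $0$ on $\Gamma$ and $1$ elsewhere. It satisfies (7) and is lower semicontinuous. Since $\rho^-$ is continuous and nonnegative, $\varphi$ is lower semicontinuous.

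*Case $m=2$.* Construct $\Gamma$ as above for $\operatorname{cl}S$, so that $\Gamma\cap\operatorname{cl}S=\{0\}$. Put $\chi(0)=0$ and

$$\chi(x)=\frac{\operatorname{dist}(x,\Gamma)}{\operatorname{dist}(x,\Gamma)+\operatorname{dist}(x,S)}\qquad(x\ne0).$$

Then (7) holds, and $\chi$ is continuous away from the origin. As $0\le\chi\rho^-\le\rho^-$ and $\rho^-(0)=0$, the function $\varphi$ is continuous on $X$. $\square$

**Remark 4.2.** If $\dim X<\infty$ and $m=2$, we may replace $\varphi$ on $X\setminus\{\bar x\}$ by a $C^\infty$ function differing from it by less than $\|x-\bar x\|^2/2$. This preserves continuity, the Dini derivative at $\bar x$, and the strict minimum. So requiring Gâteaux differentiability at every point would not permit a larger closed convex cone than $\overline{\operatorname{co}}\,\Pi(\operatorname{cl}S;\bar x)$.

Now let the data of (VP) be Gâteaux differentiable at $\bar x$, let $f_i$ be of type $m_i$, and let $K$ be a closed convex cone. We introduce the constraint qualification

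$$L\subset\bigcap_{i=1}^p\overline{\operatorname{co}}\ \Theta_{m_i}(Q^i;\bar x). \tag{8}$$

The closed convex hulls are placed as in Maeda [12]. For lower semicontinuous objectives, (8) reads $L\subset\bigcap_i\overline{\operatorname{co}}\,\Pi(Q^i;\bar x)$.

**Theorem 4.3.** *In this setting, if $\bar x$ is a local efficient solution of* (VP) *and* (8) *holds, then $\langle a_i,v\rangle=0$ for all $v\in L$ and all $i$.*

*Proof.* The point $\bar x$ locally minimizes $f_i$ on $Q^i$. By Theorem 4.2, $a_i$ is nonnegative on $\Theta_{m_i}(Q^i;\bar x)$, and hence on its closed convex hull. By (8) it is nonnegative on $L$, where it is also nonpositive by definition. $\square$

## 5. KUHN-TUCKER NECESSARY CONDITIONS FOR EFFICIENCY

Throughout this section, $X$ is a normed space, $\bar x\in M$, the functions in (VP) are Gâteaux differentiable at $\bar x$, and $K$ is a closed convex cone.

**Theorem 5.1.** *Let $\bar x$ be a local efficient solution of* (VP), *and let $f_i$ be of type $m_i$ $(i=1,\dots,p)$. Assume* (8) *and* (2), *the latter being ensured by either* (α) *or* (β). *Then there are $\bar\lambda_k>0$, $\bar\mu_j\ge0$ and $\bar\nu_\ell\in\mathbb R$ such that*

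$$\Big\langle\sum_{k=1}^p\bar\lambda_k\nabla_Gf_k(\bar x)+\sum_{j=1}^q\bar\mu_j\nabla_Gg_j(\bar x)+\sum_{\ell=1}^r\bar\nu_\ell\nabla_Gh_\ell(\bar x),\ v\Big\rangle\ge0\quad(\forall v\in K), \tag{9}$$

$$\bar\mu_jg_j(\bar x)=0\qquad(j=1,\dots,q). \tag{10}$$

*Proof.* Theorem 4.3 gives statement (i) of Section 3, and Corollary 3.1 then gives (ii). Set $\bar\mu_j=0$ for $j\notin I(\bar x)$. $\square$

**Remark 5.1.** If the data have Hadamard derivatives and $K\subset T(C;\bar x)$, then $L\subset C_d(Q;\bar x)$, so (3) implies (8) with all $m_i=3$. If $K\subset Z(C;\bar x)$, then $L\subset C_D(Q;\bar x)$, so (4) implies (8) for every type, by (5). Theorem 5.1 therefore contains both forms of Theorem 5.1 of [11].

We next fix all the data except one objective and determine the weakest hypothesis under which that objective receives a positive multiplier. Recall that $Q^i$, $L_i$ and $H_i$ do not involve $f_i$.

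**Theorem 5.2.** *Fix $i$, a type $m$, the point $\bar x$, the cone $K$, and all the data of* (VP) *except $f_i$. The following assertions are equivalent.*

(a) *For every Gâteaux differentiable $f_i$ of type $m$ that makes $\bar x$ a local efficient solution, there is a multiplier with $\lambda_i>0$.*

(b) *$\Theta_m(Q^i;\bar x)^*\subset H_i$.*

*They imply $L_i\subset\overline{\operatorname{co}}\,\Theta_m(Q^i;\bar x)$. If moreover $m\le2$, the fixed functions are continuous near $\bar x$, and $T(C;\bar x)\subset K$, then they are also equivalent to*

(c) *$L_i=\overline{\operatorname{co}}\,\Theta_m(Q^i;\bar x)$, and $H_i$ is weakly\* closed.*

*Proof.* Write $\Theta=\Theta_m(Q^i;\bar x)$. A multiplier with $\lambda_i>0$ exists exactly when $a_i\in H_i$.

(b) $\Rightarrow$ (a): The point $\bar x$ locally minimizes $f_i$ on $Q^i$. By Theorem 4.2, $a_i\in\Theta^*\subset H_i$.

(a) $\Rightarrow$ (b): Let $\xi\in\Theta^*$. Theorem 4.2 provides $f_i$ of type $m$ with $\nabla_Gf_i(\bar x)=\xi$ and $f_i(x)>f_i(\bar x)$ on $Q^i\setminus\{\bar x\}$. A feasible $x$ with $f_k(x)\le f_k(\bar x)$ for all $k$ lies in $Q^i$, and must therefore equal $\bar x$. So $\bar x$ is efficient, and (a) yields $\xi\in H_i$.

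Since $H_i\subset L_i^*$, assertion (b) and Proposition 2.1 give $L_i\subset\overline{\operatorname{co}}\,\Theta$.

Under the additional assumptions, the functions $-f_k$ $(k\ne i)$, $-g_j$ $(j\in I(\bar x))$ and $\pm h_\ell$ are of type 2. Each attains its minimum on $Q^i$ at $\bar x$. By Theorem 4.2 and (5), their derivatives are nonnegative on $\Theta$. Also $\Theta\subset T(C;\bar x)\subset K$. Thus $\Theta\subset L_i$, and

$$H_i\subset\operatorname{cl}^*H_i=L_i^*\subset\Theta^*.$$

Assertion (b) says that both inclusions are equalities. By Proposition 2.1, this is (c). $\square$

**Remark 5.2.** Suppose that $\bar x$ is locally efficient and that (b) holds for each $i$ with $m=m_i$. Adding the $p$ multipliers gives (9) and (10) with all $\bar\lambda_k>0$, without any further hypothesis. If (b) fails for some $i$, then some objective of the same type, substituted for $f_i$, makes $\bar x$ efficient while no such multipliers exist.

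We end with two cases in which the cones $\Pi(Q^i;\bar x)$ need not be computed.

**Corollary 5.1.** *Let $\bar x$ be a local efficient solution of* (VP), *with $r=0$ and $K\subset\Pi(C;\bar x)$. Suppose that the $f_k$ and the active $g_j$ are lower semicontinuous near $\bar x$, and that the other $g_j$ are continuous at $\bar x$. Assume that for each $i$ there is $w_i\in K$ with*

$$\langle a_k,w_i\rangle<0\quad(k\ne i),\qquad\langle b_j,w_i\rangle<0\quad(j\in I(\bar x)).$$

*Then the conclusion of Theorem 5.1 holds.*

*Proof.* Suppose that all $a_k$ and all $b_j$ $(j\in I(\bar x))$ are negative at some $v\in K$. Repeated use of Proposition 4.2 gives $0\ne v\in\Pi(S';\bar x)$, where

$$S'=\{\bar x\}\cup\{x\in C:\ f_k(x)<f_k(\bar x)\ (\forall k),\ \ g_j(x)<0\ (j\in I(\bar x))\}.$$

But $\bar x$ is isolated in $S'$, by local efficiency and the continuity of the inactive constraints. Hence no such $v$ exists.

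Let $J$ have components $a_k,b_j$. Separating the convex cone $J(K)$ from the open negative orthant gives a nonzero multiplier $(\lambda,\mu)$. If some $\lambda_i$ were zero, its Lagrangian would be negative at $w_i$, which is impossible. $\square$

**Example 5.1.** Let $C$ be the set of Example 4.2(a), with $K=X$, $p=2$ and no other constraints. Suppose that the origin is locally efficient for two lower semicontinuous objectives with nonzero Gâteaux derivatives. Corollary 5.1 gives $\lambda_1a_1+\lambda_2a_2=0$ with $\lambda_1,\lambda_2>0$. The radial rule says nothing here, because $Z(C;0)=\{0\}$. The contingent rule requires Hadamard derivatives, which such objectives need not have.

In the second case, contingent cones suffice even without Hadamard derivatives.

**Corollary 5.2.** *Let $X$ be a Banach space and $\bar x$ a local efficient solution of* (VP). *Suppose that the $f_k$ are quasiconvex and lower semicontinuous, the active $g_j$ are quasiconvex, the $h_\ell$ are affine, and $C\subset\bar x+T(C;\bar x)$. Let $K\subset T(C;\bar x)$. Assume* (2) *and*

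$$\{v\in T(C;\bar x):\ \langle a_k,v\rangle\le0,\ \langle b_j,v\rangle\le0,\ \langle c_\ell,v\rangle=0\ \ (\forall k,\ \forall j\in I(\bar x),\ \forall\ell)\}\subset\bigcap_{i=1}^pT(Q^i;\bar x). \tag{11}$$

*Then the conclusion of Theorem 5.1 holds.*

*Proof.* Fix $i$, and let $E$ be the closed cone obtained from the left side of (11) by dropping the inequality for $a_i$. If a quasiconvex Gâteaux differentiable $\varphi$ satisfies $\varphi(x)\le\varphi(\bar x)$, then $\langle\nabla_G\varphi(\bar x),x-\bar x\rangle\le0$. Together with the assumptions on the $h_\ell$ and $C$, this gives $Q^i\subset\bar x+E$.

The set $O=\{v\in E:\langle a_i,v\rangle<0\}$ is open in $E$, and by (11) it lies in $T(Q^i;\bar x)$. Corollary 4.1 gives $O\subset\Pi(Q^i;\bar x)$. By Theorem 4.2, $a_i$ is nonnegative on that cone, so $O$ is empty. Since $L\subset E$ and $i$ was arbitrary, statement (i) of Section 3 holds. Corollary 3.1 completes the proof. $\square$
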